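\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}

\begin{document}

\title[A sharp threshold for dispersive ordering]{A sharp threshold for the
dispersive ordering of order statistics from two heterogeneous exponentiated
Gumbel type-II samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the order statistics of two samples of independent exponentiated
Gumbel type-II variables with a common scale, a common inner shape $\phi$, and
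outer shape vectors $\ba$ and $\ba^*$. Biswas obtained star and dispersive
orderings of the highest order statistics for homogeneous samples and left the
heterogeneous case open. First, we show that every $\ba$ that weakly
supermajorizes $\ba^*$ makes all order statistics larger in the dispersive order
if and only if the range of $\ba^*$ is at most $1/\phi$. This bound cannot be
raised for any fixed sample size $n\ge3$ and rank $k\ge2$, even under ordinary
majorization. The proof rests on a density inequality for two heterogeneous
exponential samples, which contains Yu's star ordering theorem as the case of
zero range. Second, for the highest order statistic, we characterize the vectors
$\ba^*$ for which majorization always gives the dispersive order, and those for
which it always gives the star order. Finally, we measure the failure beyond the
threshold. If the outer shapes lie in $[A/\phi,B/\phi]$ with $B>A+1$, the least
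$C$ such that majorization implies $X^*_{n:n}\le_{disp}CX_{n:n}$ for all $n$ is
$\frac{B}{A+1}\big(\frac{B}{(A+1)(B-A)}\big)^{1/A}$.
\end{abstract}

\maketitle

\section{Introduction}

A system of $n$ components that stops at the $k$th failure has as its lifetime
the order statistic $X_{k:n}$ of the component lifetimes. The cases $k=1$ and
$k=n$ are the series and the parallel system. A designer choosing between two
such systems wants to know which one lasts longer, and also which one has the
more predictable lifetime. The dispersive and star orders address the second
question.

We study this question for the exponentiated Gumbel type-II distribution
\cite{Okorie}. We write $X\sim EG_2(\theta,\phi,\alpha)$ if
\begin{equation}\label{eq:eg2}
\Prob(X>x)=\big(1-e^{-\theta x^{-\phi}}\big)^{\alpha},\qquad x>0;\quad
\theta,\phi,\alpha>0 .
\end{equation}
As in \cite{Biswas}, $\theta$ is called the scale, $\phi$ the inner shape and
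$\alpha$ the outer shape. The family is a proportional hazard rate (PHR) model in
$\alpha$, and it has a Pareto-type tail of index $\alpha\phi$.

Let $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and
$X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$, $i=1,\dots,n$, be two sets of
independent variables. Biswas \cite[Theorem 3.2]{Biswas} showed that the
majorization $\ba\succeq^m\ba^*$ orders the highest order statistics in the
reversed failure rate order. He also proved star and dispersive orderings of the
highest order statistics when both samples are homogeneous
\cite[Theorem 3.6]{Biswas}, and he left the case of heterogeneous outer shapes
open \cite[Remark 2]{Biswas}. We determine how far these orderings extend under
majorization.

In any PHR model, majorization gives the usual stochastic order for every $k$
\cite{PP}. It does not give the failure rate order, already for parallel systems
of three components \cite{BEP}. For $k\ge2$, the variability comparisons known to
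us are of two kinds. In the first kind, one sample is homogeneous. For
exponential parallel systems such results are due to Dykstra, Kochar and Rojo
\cite{DKR}, Khaledi and Kochar \cite{KK}, and Kochar and Xu \cite{KX09}; see
\cite{KX14} for extensions. Yu \cite{Yu} proved that every order statistic of a
heterogeneous exponential sample is larger in the star order than that of a
homogeneous sample, and his theorem is the closest to our work. In the second
kind, each sample has only two types of component \cite{KX11,AQZZ}. Here both
samples may have any number of types. Our results are as follows.

First, we prove an inequality between the densities, at equal quantile levels, of
the $k$th order statistics of two heterogeneous exponential samples whose rates
are ordered by weak supermajorization $\succeq^w$ (Theorem \ref{th:density}). Its
constants depend only on the smallest and largest coordinates of $\ba^*$, and it
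reduces to Yu's theorem when these coincide. It identifies the smooth PHR
baselines for which a given bound on the range of $\ba^*$ makes weak
supermajorization imply the dispersive order (Theorem \ref{th:phr}). For the
$EG_2$ model and any fixed $\ba^*$, we obtain (Theorem \ref{th:threshold})
\[
X^*_{k:n}\le_{disp}X_{k:n}\ \text{ for all $k$ and all }\ba\succeq^w\ba^*
\quad\Longleftrightarrow\quad
\phi\,(\alpha^*_{(n)}-\alpha^*_{(1)})\le1 .
\]
Thus the tail indices of the second sample may differ by at most one, while the
range of $\ba$ is unrestricted. The constant one is optimal for each $n\ge3$ and
$2\le k\le n$.

Next, we consider parallel systems under ordinary majorization. For a fixed
$\ba^*$, the dispersive order holds for all $\ba\succeq^m\ba^*$ if and only if
$\phi(\alpha^*_{(n-1)}-\alpha^*_{(1)})\le1$. The star order holds for all such
$\ba$ if and only if $\alpha^*_{(n-1)}=\alpha^*_{(1)}$ (Theorem \ref{th:max}).

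Finally, for outer shapes in an arbitrary interval $[a,b]$, we find the exact
worst-case factor, over all $n$, by which the dispersive order of parallel
systems can fail. We also find the corresponding exponent for the star order
(Theorem \ref{th:constant}).

Section \ref{sec2} collects definitions and auxiliary lemmas. Subsection
\ref{sub1} treats all order statistics, and Subsection \ref{sub2} treats the
highest one. Section \ref{con} concludes.

\section{Preliminaries}\label{sec2}

We refer to \cite{SS} for stochastic orders and to \cite{MOA} for majorization.

\begin{definition}
Let $X$ and $Y$ have quantile functions $Q_X$ and $Q_Y$.
\begin{enumerate}
\item[1.] $X\le_{disp}Y$ (\emph{dispersive order}) if $Q_Y-Q_X$ is
non-decreasing on $(0,1)$.
\item[2.] For positive variables, $X\le_*Y$ (\emph{star order}) if $Q_Y/Q_X$ is
non-decreasing on $(0,1)$.
\end{enumerate}
\end{definition}

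\begin{definition}
Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered coordinates of $\mathbf x$. We say
that $\mathbf y$ \emph{weakly supermajorizes} $\mathbf x$, written
$\mathbf y\succeq^w\mathbf x$, if
$\sum_{i\le j}y_{(i)}\le\sum_{i\le j}x_{(i)}$ for $j=1,\dots,n$. If also equality
holds for $j=n$, then $\mathbf y$ \emph{majorizes} $\mathbf x$, written
$\mathbf y\succeq^m\mathbf x$.
\end{definition}

We use two classical facts. The first is that, for non-decreasing concave $V$
\cite[Section 4.B]{MOA},
\begin{equation}\label{eq:karamata}
\mathbf y\succeq^w\mathbf x\ \Longrightarrow\ \sum_iV(y_i)\le\sum_iV(x_i).
\end{equation}
The second is Newton's inequalities \cite[Section 2.22]{HLP}. If $e_q$ is the
$q$th elementary symmetric function of $n$ positive numbers, then
$e_q/\binom nq$ is log-concave in $q=0,\dots,n$, and hence so is $e_q$. We put
$e_q=0$ for other $q$.

For $u>0$ define
\begin{gather*}
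J(u)=-\log(1-e^{-u}),\qquad w(u)=\frac1{e^u-1},\qquad K(u)=uw(u),\\
\rho(u)=\frac u{1-e^{-u}},\qquad \psi(u)=-\log J(u).
\end{gather*}
Then $J'=-w$, $uw'=-\rho w$ and $K'=(1-\rho)w$.

\begin{lemma}\label{lem:functions}
Let $u>0$ and $\delta\ge0$. Then
\begin{enumerate}
\item[1.] $w(u+\delta)\le e^{-\delta}w(u)$;
\item[2.] $0<\rho'(u)<1$, $\ \rho'(u+\delta)\le e^\delta\rho'(u)$, and
$1-\rho'(u)\le e^\delta\big(1-\rho'(u+\delta)\big)$;
\item[3.] $\psi'\ge1$, $\psi'(u)\to1$ as $u\to\infty$, and $u\psi'(u)$ is
non-decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $e^uw(u)=1/(1-e^{-u})$ is decreasing. For part 2, direct
integration gives $\rho(u)=1+\int_0^1\log(1-y+ye^u)\,dy$. Hence
\[
\rho'(u)=\int_0^1\frac{ye^u}{1-y+ye^u}\,dy,\qquad
1-\rho'(u)=\int_0^1\frac{1-y}{1-y+ye^u}\,dy .
\]
Replacing $u$ by $u+\delta$ multiplies the denominator by a factor in
$[1,e^\delta]$, which gives both inequalities. For part 3, we have
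$\psi'=w/J=w/\log(1+w)$, which is at least $1$ and tends to $1$. Since $\rho$ is
increasing,
\[
K(u)=\int_u^\infty(\rho(x)-1)w(x)\,dx\ge(\rho(u)-1)J(u).
\]
Therefore $(u\psi')'=(K/J)'=w\,[K-(\rho-1)J]/J^2\ge0$.
\end{proof}

Let positive weights $w_i$ be given on a finite set $I$. A \emph{rejective
sample} of size $q$ \cite{Hajek} is a random $q$-element subset $S$ of $I$,
chosen with probability proportional to $\prod_{i\in S}w_i$. We write $\xi_i$ for
the indicator of $i\in S$, and $x_S=\sum_{i\in S}x_i$. Given some of the
indicators, the rest of $S$ is a rejective sample from the remaining indices. The
following properties are standard, and we include the short proof.

\begin{lemma}\label{lem:sample}
Let $S$ be a rejective sample of size $q$ from $I$.
\begin{enumerate}
\item[1.] If $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$, then $\Cov(x_S,y_S)\ge0$.
\item[2.] Let $0\le\tau_i\le L$ for all $i$, and put $M_q=\E\tau_S$. Then
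$0\le M_q-M_{q-1}\le L$ for $1\le q\le|I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ne j$, $\Cov(\xi_i,\xi_j)$ is a positive multiple of
$e_{q-2}e_q-e_{q-1}^2\le0$, where the symmetric functions omit $w_i$ and $w_j$.
Since $\sum_i\xi_i$ is constant,
\[
\Cov(x_S,y_S)=-\sum_{i<j}\Cov(\xi_i,\xi_j)(x_i-x_j)(y_i-y_j).
\]
This proves part 1. The odds of the event $i\in S$ are
$w_ie_{q-1}/e_q\in[0,\infty]$, where now only $w_i$ is omitted. They are
non-decreasing in $q$. So the increments of the inclusion probabilities from size
$q-1$ to size $q$ are non-negative, and they sum to one. This proves part 2.
\end{proof}

We now reduce the comparisons to exponential variables. Let $E_1,\dots,E_n$ be
independent standard exponential variables, and fix $k$. For
$\bl\in(0,\infty)^n$, let $F_\bl$, $\overline F_\bl$ and $f_\bl$ be the
distribution function, reliability function and density of the $k$th smallest of
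the variables $E_i/\lambda_i$. Given $\ba$, $\ba^*$ and $p\in(0,1)$, we write
throughout
\begin{equation}\label{eq:R}
t=F_\ba^{-1}(p),\qquad s=F_{\ba^*}^{-1}(p),\qquad
R=\frac{t\,f_\ba(t)}{s\,f_{\ba^*}(s)} .
\end{equation}

By a \emph{smooth PHR model} we mean that $X_i$ and $X_i^*$ are distributed as
$g(E_i/\alpha_i)$ and $g(E_i/\alpha_i^*)$, where $g$ is continuously
differentiable on $(0,\infty)$ and $g'>0$. Here $g$ is the inverse of the baseline
cumulative hazard. The $p$-quantiles of $X_{k:n}$ and $X^*_{k:n}$ are $g(t)$ and
$g(s)$. Their derivatives in $p$ are $g'(t)/f_\ba(t)$ and $g'(s)/f_{\ba^*}(s)$.
Hence, for $\kappa>0$,
\begin{equation}\label{eq:disp}
X^*_{k:n}\le_{disp}\kappa X_{k:n}\iff
R\,\frac{s\,g'(s)}{t\,g'(t)}\le\kappa\quad\text{for all }p .
\end{equation}

The function $J$ is a decreasing involution of $(0,\infty)$, and the right side
of \eqref{eq:eg2} equals $\exp\{-\alpha J(\theta x^{-\phi})\}$. So the $EG_2$
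model is the smooth PHR model with
$g(u)=(\theta/J(u))^{1/\phi}=\theta^{1/\phi}e^{\psi(u)/\phi}$. By Lemma
\ref{lem:functions}(3) and $J(u)\sim e^{-u}$, this $g$ satisfies
\begin{equation}\label{eq:g}
ug'(u)e^{-u/\phi}\text{ is non-decreasing},\qquad
g'(u)\sim\phi^{-1}\theta^{1/\phi}e^{u/\phi}\quad(u\to\infty).
\end{equation}
Taking logarithms of the quantiles, we also find in the $EG_2$ model that
\begin{equation}\label{eq:star}
X^*_{k:n}\le_*(X_{k:n})^\kappa\iff
R\,\frac{s\,\psi'(s)}{t\,\psi'(t)}\le\kappa\quad\text{for all }p .
\end{equation}

\section{Main results and discussion}\label{sec3}

\subsection{Results for all order statistics}\label{sub1}

Put $r=n-k+1$. The system is one failure away from stopping when exactly $r$
components work. Given this event, the working components form a rejective
sample. The next lemma is the main step of the paper. Its constant is the range
of $\mathbf v$, although both the weights and the values of $\rho$ are computed
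from $\mathbf u$, whose range may be much larger.

\begin{lemma}\label{lem:cov}
Let $0<u_1\le\dots\le u_n$ and $0<v_1\le\dots\le v_n$ satisfy
$\mathbf u\succeq^w\mathbf v$. Put $d_i=v_i-u_i$ and $\rho_i=\rho(u_i)$. Let $S$
be a rejective sample of size $r$, $1\le r\le n$, with weights $w_i=w(u_i)$. Then
\[
\E d_S\ge0\qquad\text{and}\qquad \Cov(d_S,\rho_S)\le(v_n-v_1)\,\E d_S .
\]
\end{lemma}

\begin{proof}
If $r=n$, then $S$ is constant and the claim is clear. Let $r<n$, put
$L=v_n-v_1$, and define
\[
\tau_i=\rho(v_n-d_i)-\rho(u_i)=\int_{v_i}^{v_n}\rho'(x-d_i)\,dx\in[0,L].
\]
The numbers $\rho_i+\tau_i=\rho(v_n-d_i)$ are ordered oppositely to the $d_i$. By
Lemma \ref{lem:sample}(1),
\begin{equation}\label{eq:replace}
\Cov(d_S,\rho_S)\le-\Cov(d_S,\tau_S).
\end{equation}
All partial sums $d_1+\dots+d_j$ are non-negative. Going from left to right, we
can therefore cancel each negative $d_j$ against what remains of the positive
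coordinates before it. This writes $d_S$ as a non-negative linear combination of
variables of two kinds:
\[
Z=\xi_i,\qquad\text{and}\qquad Z=\xi_i-\xi_j\ \text{ with }i<j,\ d_i>0>d_j .
\]
By \eqref{eq:replace}, it suffices to show that each such $Z$ satisfies
\begin{equation}\label{eq:gen}
\E Z\ge0\qquad\text{and}\qquad-\Cov(Z,\tau_S)\le L\,\E Z .
\end{equation}

\emph{Case 1: $Z=\xi_i$.} Let $M_q$ be as in Lemma \ref{lem:sample}(2) for the
index set without $i$. The conditional mean of $\tau_S$ is $\tau_i+M_{r-1}$ given
$\xi_i=1$, and $M_r$ given $\xi_i=0$. Thus $\E\tau_S\le M_{r-1}+L$ and
$\E[Z\tau_S]\ge M_{r-1}\E Z$. This gives \eqref{eq:gen}.

\emph{Case 2: $Z=\xi_i-\xi_j$.} Put $\delta=d_i-d_j>0$. Since $v_i\le v_j$, we have
$u_j-u_i\ge\delta$. So $w_i\ge e^\delta w_j$ by Lemma \ref{lem:functions}(1).
Since $x-d_j=x-d_i+\delta$, Lemma \ref{lem:functions}(2) gives
\[
\tau_j\le e^\delta\int_{v_j}^{v_n}\rho'(x-d_i)\,dx\le e^\delta\tau_i
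\]
and
\begin{align*}
L-\tau_i&\le v_j-v_1+\int_{v_j}^{v_n}\big(1-\rho'(x-d_i)\big)dx\\
&\le e^\delta\Big[v_j-v_1+\int_{v_j}^{v_n}\big(1-\rho'(x-d_j)\big)dx\Big]
=e^\delta(L-\tau_j).
\end{align*}
Hence $w_j\tau_j\le w_i\tau_i$ and $w_j(L-\tau_i)\le w_i(L-\tau_j)$. In terms of
$\bar\tau=(w_i\tau_i-w_j\tau_j)/(w_i-w_j)$, these two inequalities read
\begin{equation}\label{eq:taubar}
\bar\tau\ge0,\qquad\tau_i+\tau_j-\bar\tau\le L .
\end{equation}
Now let $M_q$ refer to the index set without $i$ and $j$. Given
$(\xi_i,\xi_j)=(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$, the conditional mean of
$\tau_S$ is, respectively,
\[
M_r,\qquad\tau_i+M_{r-1},\qquad\tau_j+M_{r-1},\qquad\tau_i+\tau_j+M_{r-2},
\]
where cases of probability zero are omitted. By Lemma \ref{lem:sample}(2),
\[
\E\tau_S\le M_{r-1}+\max\{L,\tau_i+\tau_j\}.
\]
The probabilities of $(1,0)$ and $(0,1)$ are positive and in the ratio
$w_i:w_j$. So $\E Z>0$ and $\E[Z\tau_S]=(M_{r-1}+\bar\tau)\E Z$. By
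\eqref{eq:taubar},
\[
-\Cov(Z,\tau_S)\le\big(\max\{L,\tau_i+\tau_j\}-\bar\tau\big)\E Z\le L\,\E Z .
\qedhere
\]
\end{proof}

The quantity $R$ in \eqref{eq:R} compares the densities of the logarithms of two
exponential system lifetimes at the same quantile level. The star order between
these lifetimes is the inequality $R\le1$. The following theorem shows that any
excess of $R$ over $1$ is accompanied by a gap between the quantiles, at a rate
that does not depend on $k$, $n$ or $\ba$.

\begin{theorem}\label{th:density}
Let $1\le k\le n$ and $0<a\le b$. Let $\ba^*\in[a,b]^n$, and let
$\ba\in(0,\infty)^n$ satisfy $\ba\succeq^w\ba^*$. Then, for every $p\in(0,1)$, we
have $t\ge s$ and
\[
R\le\min\big\{e^{(b-a)(t-s)},\ b/a\big\}.
\]
\end{theorem}

\begin{proof}
For $\mathbf u\in(0,\infty)^n$, let $\Phi(\mathbf u)$ be the probability that
fewer than $r$ of the events $E_i>u_i$ occur. Then $F_\bl(x)=\Phi(x\bl)$. The
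probability that $\{i:E_i>u_i\}=S$ is
\[
P_S(\mathbf u)=\prod_{i=1}^n(1-e^{-u_i})\prod_{i\in S}w(u_i).
\]
Below, sums over $S$ run over the $r$-element subsets of $\{1,\dots,n\}$.
Conditioning on $E_j$ gives $\partial_j\Phi=\sum_{S\ni j}P_S$. Therefore
\begin{equation}\label{eq:Psi}
xf_\bl(x)=\Psi(x\bl),\qquad\text{where}\quad
\Psi(\mathbf u)=\sum_iu_i\,\partial_i\Phi(\mathbf u)=\sum_Su_SP_S(\mathbf u)>0 .
\end{equation}
With $\rho_i=\rho(u_i)$, logarithmic differentiation of $P_S$ gives
$\sum_iu_i\partial_iP_S=\big(\sum_iK(u_i)-\rho_S\big)P_S$. Hence
\begin{equation}\label{eq:dPsi}
\partial_j\Psi=\partial_j\Phi+\sum_iu_i\,\partial_i\partial_j\Phi
=\sum_{S\ni j}\Big(1+\sum_{i=1}^nK(u_i)-\rho_S\Big)P_S .
\end{equation}

We follow the $p$-quantile along a path of parameters, a device that goes back to
Saunders and Moran \cite{SM}. Arrange both $\ba$ and $\ba^*$ increasingly, and put
$\mathbf D=\ba^*-\ba$. For $0\le y\le1$ let $\bl(y)=\ba^*-y\mathbf D$, which is
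also positive and increasing. Let $x=x(y)$ be the $p$-quantile of $F_{\bl(y)}$,
and let $\mathbf u=x\bl(y)$. The function $x$ is smooth by the implicit function
theorem, with $x(0)=s$ and $x(1)=t$. A dot denotes $d/dy$, and expectations refer
to the rejective sample of size $r$ with weights $w(u_i)$.

We have $\dot{\mathbf u}=(\dot x/x)\mathbf u-x\mathbf D$. Since
$\Phi(\mathbf u)=p$ along the path, $\E\dot u_S=0$. This identity and
\eqref{eq:dPsi} give
\[
\dot x=\frac{x^2\,\E D_S}{\E u_S}
\]
and
\[
\frac d{dy}\log\Psi(\mathbf u)=-\frac{\Cov(\dot u_S,\rho_S)}{\E u_S}
=\frac{x\Cov(D_S,\rho_S)-(\dot x/x)\Cov(u_S,\rho_S)}{\E u_S}.
\]
For $y>0$, apply Lemma \ref{lem:cov} with $\mathbf v=x\ba^*$, so that
$\mathbf d=xy\mathbf D$. After division by $xy$, it gives $\E D_S\ge0$ and
$\Cov(D_S,\rho_S)\le x(b-a)\E D_S$. In particular $\dot x\ge0$. Also
$\Cov(u_S,\rho_S)\ge0$ by Lemma \ref{lem:sample}(1). Therefore
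\[
\frac d{dy}\log\Psi(\mathbf u)\le(b-a)\,\dot x .
\]
Integration over $[0,1]$ gives $t\ge s$ and $R\le e^{(b-a)(t-s)}$.

It remains to show that $R\le b/a$. Let $\mathbf 1=(1,\dots,1)$ and
$x_0=F_{\mathbf 1}^{-1}(p)$. Apply the bound just proved to the pair
$\ba\succeq^w\alpha_{(n)}\mathbf 1$, whose second vector has range zero. This gives
\begin{equation}\label{eq:yu}
tf_\ba(t)\le x_0f_{\mathbf 1}(x_0).
\end{equation}
Let $N=\#\{i:E_i>\alpha_i^*s\}$ and $N_0=\#\{i:E_i>x_0\}$. Then
$\Prob(N<r)=\Prob(N_0<r)=p$. So the ratio $\Prob(N=j)/\Prob(N_0=j)$ is at least
$1$ for some $j<r$ and for some $j\ge r$. By Newton's inequalities this ratio is
log-concave in $j$, so it is at least $1$ at $j=r$. Moreover $x_0\le bs$, because
every $\alpha_i^*\le b$. By \eqref{eq:Psi},
\[
sf_{\ba^*}(s)\ge ras\,\Prob(N=r)\ge\frac ab\,rx_0\,\Prob(N_0=r)
=\frac ab\,x_0f_{\mathbf 1}(x_0).
\]
Together with \eqref{eq:yu}, this completes the proof.
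\end{proof}

\begin{remark}
The inequality $t\ge s$ is the theorem of Pledger and Proschan \cite{PP}, in its
usual extension to weak supermajorization. The case $a=b$, which is
\eqref{eq:yu}, is Yu's star ordering theorem \cite[Theorem 2]{Yu}. His proof uses
induction on $k$ and a crossing theorem for gamma convolutions. The new content
of Theorem \ref{th:density} is the case $a<b$.
\end{remark}

A heavy-tailed baseline magnifies the gap $t-s$, and this can compensate for
$R>1$. The next theorem says exactly which baselines do so.

\begin{theorem}\label{th:phr}
Consider a smooth PHR model given by $g$, and let $L\ge0$. The following are
equivalent.
\begin{enumerate}
\item[(i)] The function $ug'(u)e^{-Lu}$ is non-decreasing on $(0,\infty)$.
\item[(ii)] For all $1\le k\le n$, we have $X^*_{k:n}\le_{disp}X_{k:n}$ whenever
$\ba\succeq^w\ba^*$ and $\alpha^*_{(n)}-\alpha^*_{(1)}\le L$.
\end{enumerate}
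\end{theorem}

\begin{proof}
Assume (i). Theorem \ref{th:density} gives $t\ge s$ and
$R\le e^{L(t-s)}\le tg'(t)/(sg'(s))$. So (ii) follows from \eqref{eq:disp}.

Assume (ii). Take $k=n\ge2$, $a>0$ and $b=a+L$, and let
\[
\ba^*=(a,\dots,a,b),\qquad\ba=(a,\dots,a,b-\varepsilon).
\]
Then $(g(t)-g(s))/\varepsilon$ is non-decreasing in $p$, and hence in $s$. The
quantile $t$ solves $(n-1)J(at)+J((b-\varepsilon)t)=-\log p$. Letting
$\varepsilon\downarrow0$, we find that
\[
\frac{s\,g'(s)\,w(bs)}{(n-1)a\,w(as)+b\,w(bs)}
\]
is non-decreasing in $s\in(0,\infty)$. Multiply by $(n-1)a$, let $n\to\infty$, and
then let $a\to\infty$. The pointwise limit is $sg'(s)e^{-Ls}$, which proves (i).
\end{proof}

\begin{example}
For Pareto variables with reliability functions $x^{-\alpha_i}$, $x>1$, we have
$g(u)=e^u$. Condition (i) holds exactly for $L\le1$. For exponential and Weibull
baselines $g$ is a power of $u$, and (i) holds only for $L=0$. So a positive range
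is admissible for the Pareto baseline, but not for the exponential one.
\end{example}

To show that the threshold is sharp for a fixed system size, we use pairs of
systems whose reliability functions are very close in the right tail.

\begin{lemma}\label{lem:tail}
In the $EG_2$ model, suppose that for some $\delta>0$,
\[
0<\frac{\overline F_\ba(x)}{\overline F_{\ba^*}(x)}-1=O(e^{-\delta x})
\qquad(x\to\infty).
\]
Then $X^*_{k:n}\not\le_*X_{k:n}$. If $\phi\delta>1$, then also
$X^*_{k:n}\not\le_{disp}X_{k:n}$.
\end{lemma}

\begin{proof}
The function $\overline F_{\ba^*}$ is a finite linear combination of decaying
exponentials, so its failure rate tends to a limit $\mu>0$. For $p$ near $1$ we
have $\overline F_{\ba^*}(s)=\overline F_\ba(t)>\overline F_{\ba^*}(t)$. Thus $s<t$
and
\[
\frac\mu2(t-s)\le\log\frac{\overline F_{\ba^*}(s)}{\overline F_{\ba^*}(t)}
=\log\frac{\overline F_\ba(t)}{\overline F_{\ba^*}(t)}=O(e^{-\delta t}).
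\]
By Lemma \ref{lem:functions}(3) and \eqref{eq:g}, as $p\to1$,
\[
0<\psi(t)-\psi(s)=O(e^{-\delta t}),\qquad
0<g(t)-g(s)=O\big(e^{(1/\phi-\delta)t}\big).
\]
A function that is positive near $p=1$ and tends to zero there cannot be
non-decreasing. Both claims follow.
\end{proof}

\begin{theorem}\label{th:threshold}
Let $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and
$X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$, $i=1,\dots,n$, be two sets of
independent variables.
\begin{enumerate}
\item[(i)] Fix $\ba^*$. Then $X^*_{k:n}\le_{disp}X_{k:n}$ holds for all $k$ and all
$\ba\succeq^w\ba^*$ if and only if $\phi(\alpha^*_{(n)}-\alpha^*_{(1)})\le1$.
\item[(ii)] Fix $n\ge3$, $2\le k\le n$ and $0<a<b$. Then
$X^*_{k:n}\le_{disp}X_{k:n}$ holds for all $\ba,\ba^*\in[a,b]^n$ with
$\ba\succeq^m\ba^*$ if and only if $\phi(b-a)\le1$. The corresponding statement
for the star order is false for every $\phi$.
\end{enumerate}
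\end{theorem}

\begin{proof}
Sufficiency in both parts follows from \eqref{eq:g} and Theorem \ref{th:phr} with
$L=1/\phi$.

(i) Arrange $\ba^*$ increasingly and suppose that
$\phi(\alpha_n^*-\alpha_1^*)>1$. Take $k=n$, and obtain $\ba$ by lowering
$\alpha_n^*$ by a small $\varepsilon>0$. Then
\[
0<\overline F_\ba(x)-\overline F_{\ba^*}(x)\le e^{-(\alpha_n^*-\varepsilon)x},
\qquad\overline F_{\ba^*}(x)\ge e^{-\alpha_1^*x}.
\]
Lemma \ref{lem:tail} applies with
$\delta=\alpha_n^*-\alpha_1^*-\varepsilon>1/\phi$.

(ii) Let $0<\varepsilon<(b-a)/2$, and consider
\[
\ba^*=(c,c,c',\dots,c'),\qquad\ba=(c-\varepsilon,c+\varepsilon,c',\dots,c').
\]
The probability that the first two exponential components both survive to time
$x$ is the same in the two samples. The probability that at least one of them
survives is larger under $\ba$ by
\[
e^{-(c-\varepsilon)x}+e^{-(c+\varepsilon)x}-2e^{-cx}
\in\big(0,e^{-(c-\varepsilon)x}\big].
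\]
The difference $\overline F_\ba(x)-\overline F_{\ba^*}(x)$ is this number times the
probability that exactly $r-1$ of the other $n-2$ components survive. Since
$0\le r-1\le n-2$,
\[
0<\overline F_\ba(x)-\overline F_{\ba^*}(x)
\le\binom{n-2}{r-1}e^{-(c-\varepsilon+(r-1)c')x}.
\]
If $k\ge3$, choose $c=b-\varepsilon$ and $c'=a$. Then $r\le n-2$, so
$\overline F_{\ba^*}(x)\ge e^{-rax}$. If $k=2$, choose $c=a+\varepsilon$ and
$c'=b$. Then $r\ge2$, so $\overline F_{\ba^*}(x)\ge e^{-(2c+(r-2)b)x}$.

In both cases the two vectors lie in $[a,b]^n$, and Lemma \ref{lem:tail} applies
with $\delta=b-a-2\varepsilon$. Hence the star order fails. If $\phi(b-a)>1$, the
dispersive order also fails for small $\varepsilon$.
\end{proof}

The restrictions on $k$ and $n$ in part (ii) are needed. For $k=1$, majorization
leaves the distribution unchanged. For $k=n=2$, both orders always hold, by
Theorem \ref{th:max} below.

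\subsection{Results for the highest order statistic}\label{sub2}

For a parallel system we have
\begin{equation}\label{eq:parallel}
F_\bl(x)=\exp\Big\{-\sum_iJ(\lambda_ix)\Big\},\qquad
xf_\bl(x)=F_\bl(x)\sum_iK(\lambda_ix).
\end{equation}
This additive structure lets us sharpen Theorem \ref{th:density}. The bound on $R$
becomes smaller, and under ordinary majorization the largest coordinate of
$\ba^*$ can be ignored.

\begin{lemma}\label{lem:max}
Let $k=n$ and $0<a\le b$. Assume either that $\ba\succeq^w\ba^*$ and
$\ba^*\in[a,b]^n$, or that $n\ge2$, $\ba\succeq^m\ba^*$ and
$a\le\alpha^*_{(1)}\le\alpha^*_{(n-1)}\le b$. Then, for every $p\in(0,1)$,
\[
R\le1+\frac{b-a}a\big(1-e^{-a(t-s)}\big).
\]
\end{lemma}

\begin{proof}
Arrange both vectors increasingly. By Theorem \ref{th:density}, $t\ge s$. Define
\[
W(u)=K(u)-\big(\rho(bs)-1\big)J(u),\qquad V(u)=W\big(\min\{u,bs\}\big).
\]
Then $W'(u)=w(u)\big(\rho(bs)-\rho(u)\big)$. This derivative is non-negative and
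decreasing on $(0,bs]$, and negative afterwards. So $W\le V$, and $V$ is
non-decreasing and concave. Since
$\sum_iJ(\alpha_it)=\sum_iJ(\alpha_i^*s)=-\log p$, formula \eqref{eq:parallel}
gives
\begin{equation}\label{eq:W}
(R-1)\sum_{i=1}^nK(\alpha_i^*s)
=\sum_{i=1}^n\big[W(\alpha_it)-W(\alpha_i^*s)\big].
\end{equation}

Put $n'=n$ if $\alpha_n^*\le b$, and $n'=n-1$ otherwise. In the latter case
$\ba\succeq^m\ba^*$, so $\alpha_nt\ge\alpha_n^*s>bs$, and the $n$th term on the
right of \eqref{eq:W} is non-positive. In both cases the first $n'$ coordinates of
$\ba$ weakly supermajorize those of $\ba^*$. By $W\le V$ and \eqref{eq:karamata},
the right side of \eqref{eq:W} is at most
$\sum_{i\le n'}[V(\alpha_i^*t)-W(\alpha_i^*s)]$.

Let $c\in[a,b]$. For $cs\le u\le bs$, Lemma \ref{lem:functions} gives
$\rho(bs)-\rho(u)\le(b-c)s$ and $w(u)\le w(cs)e^{-(u-cs)}$. Therefore
\begin{align*}
V(ct)-W(cs)&=\int_{cs}^{\min\{ct,bs\}}w(u)\big(\rho(bs)-\rho(u)\big)\,du\\
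&\le K(cs)\,(b-c)\,\frac{1-e^{-c(t-s)}}c
\le K(cs)\,(b-a)\,\frac{1-e^{-a(t-s)}}a .
\end{align*}
The last step holds because $(1-e^{-c(t-s)})/c=\int_0^{t-s}e^{-cx}dx$ is
non-increasing in $c$. Put $c=\alpha_i^*$ and sum over $i\le n'$ to finish the
proof.
\end{proof}

We can now identify the parallel systems that become more variable under every
mean-preserving increase in the heterogeneity of their outer shapes. This answers,
for majorization, the question left in \cite[Remark 2]{Biswas}.

\begin{theorem}\label{th:max}
Let $n\ge2$, and let $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and
$X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$, $i=1,\dots,n$, be two sets of
independent variables. Fix $\ba^*$.
\begin{enumerate}
\item[(i)] $X^*_{n:n}\le_{disp}X_{n:n}$ holds for all $\ba\succeq^m\ba^*$ if and
only if $\phi(\alpha^*_{(n-1)}-\alpha^*_{(1)})\le1$.
\item[(ii)] $X^*_{n:n}\le_*X_{n:n}$ holds for all $\ba\succeq^m\ba^*$ if and only
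if $\alpha^*_{(n-1)}=\alpha^*_{(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a=\alpha^*_{(1)}$, $b=\alpha^*_{(n-1)}$ and $c=\alpha^*_{(n)}$. Lemma
\ref{lem:max} gives
\[
R\le1+(b-a)(t-s)\le e^{(b-a)(t-s)}.
\]
If $\phi(b-a)\le1$, the dispersive order follows from \eqref{eq:disp} and
\eqref{eq:g}. If $a=b$, then $R\le1$, and the star order follows from
\eqref{eq:star} and Lemma \ref{lem:functions}(3).

Conversely, let $0<\varepsilon<b-a$. Obtain $\ba$ by replacing the two largest
coordinates $b,c$ of $\ba^*$ by $b-\varepsilon,c+\varepsilon$. Then
$\overline F_\ba(x)-\overline F_{\ba^*}(x)$ equals
\[
\big(e^{-(b-\varepsilon)x}+e^{-(c+\varepsilon)x}-e^{-bx}-e^{-cx}\big)
\prod_{i\le n-2}\big(1-e^{-\alpha^*_{(i)}x}\big).
\]
This is positive by strict convexity, and it is at most $e^{-(b-\varepsilon)x}$.
Since $\overline F_{\ba^*}(x)\ge e^{-ax}$, Lemma \ref{lem:tail} applies with
$\delta=b-a-\varepsilon$. A small $\varepsilon$ gives necessity in both parts.
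\end{proof}

\begin{example}
Let $\phi=1$ and $n=3$. For $\ba^*=(1,2,100)$, every $\ba\succeq^m\ba^*$ gives
$X^*_{3:3}\le_{disp}X_{3:3}$. For $\ba^*=(1,3,3)$, whose range is much smaller, the
vector $\ba=(1,2.5,3.5)$ violates both the dispersive and the star order.
\end{example}

Beyond the threshold, one still wants to bound the spread of one system by that of
the other. The relation $X^*\le_{disp}\kappa X$ says that every interquantile range
of $X^*$ is at most $\kappa$ times the corresponding range of $X$. For $0<A<B$,
define
\[
C(A,B)=\begin{cases}
1,&B\le A+1,\\[4pt]
\dfrac B{A+1}\left(\dfrac B{(A+1)(B-A)}\right)^{1/A},&B>A+1 .
\end{cases}
\]

\begin{theorem}\label{th:constant}
Fix $\theta,\phi>0$ and $0<a<b$, and put $A=a\phi$, $B=b\phi$. Consider all $n$
and all pairs of sets of independent variables
$X_i\sim EG_2(\theta,\phi,\alpha_i)$, $X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$ with
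$\ba,\ba^*\in[a,b]^n$ and $\ba\succeq^m\ba^*$.
\begin{enumerate}
\item[(i)] The least $\kappa>0$ such that $X^*_{n:n}\le_{disp}\kappa X_{n:n}$ for
all these pairs is $C(A,B)$.
\item[(ii)] The least $\kappa>0$ such that $X^*_{n:n}\le_*(X_{n:n})^\kappa$ for all
these pairs is $b/a$. Moreover, $X^*_{k:n}\le_*(X_{k:n})^{b/a}$ for every $k$.
\item[(iii)] Let $B>A+1$ and $0<p_1<p_2<1$. Then for one of these pairs, the
distance between the $p_1$- and $p_2$-quantiles is strictly larger for $X^*_{n:n}$
than for $X_{n:n}$.
\end{enumerate}
The orderings in (i) and (ii), with the stated constants, remain true if one
assumes only that $\ba^*\in[a,b]^n$ and $\ba\succeq^w\ba^*$.
\end{theorem}

\begin{proof}
For $c>a$ and $0<z\le1$, put
\[
h_c(z)=z^{1/A}\Big(z+\frac ca(1-z)\Big).
\]
Then $h_c(1)=1$, and $h_c'(z)$ has the sign of $c-(A+1)(c-a)z$. If
$\phi(c-a)\le1$, the function $h_c$ is increasing on $(0,1]$. Otherwise it attains
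its maximum at
\[
z_c=\frac c{(A+1)(c-a)}<1,
\]
and $h_c>1$ on $[z_c,1)$. Substitution shows that $\max h_b=C(A,B)$.

\emph{Upper bounds.} Let $\ba^*\in[a,b]^n$ and $\ba\succeq^w\ba^*$, and put
$z=e^{-a(t-s)}\in(0,1]$. For $k=n$, Lemma \ref{lem:max} and \eqref{eq:g} give
\[
R\,\frac{sg'(s)}{tg'(t)}\le\Big(z+\frac ba(1-z)\Big)e^{-(t-s)/\phi}
=h_b(z)\le C(A,B).
\]
For every $k$, Theorem \ref{th:density} and Lemma \ref{lem:functions}(3) give
$R\,s\psi'(s)/(t\psi'(t))\le b/a$. Now apply \eqref{eq:disp} and \eqref{eq:star}.

\emph{Lower bounds.} Fix $c\in(a,b)$ and $\eta>0$. For large $y$, let
$N_1=\lceil e^{ay}\rceil$, $N_2=\lceil\eta e^{cy}\rceil$ and $k=n=N_1+2N_2$. Take
\[
\ba=(\underbrace{a,\dots,a}_{N_1},\underbrace{c,\dots,c}_{N_2},
\underbrace{b,\dots,b}_{N_2}),\qquad
\ba^*=\Big(\underbrace{a,\dots,a}_{N_1},
\underbrace{\tfrac{b+c}2,\dots,\tfrac{b+c}2}_{2N_2}\Big).
\]
Then $\ba\succeq^m\ba^*$. We have $J(u)\sim w(u)\sim e^{-u}$ as $u\to\infty$. So, as
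$y\to\infty$,
\[
\sum_iJ\big(\alpha_i(y+x)\big)\to e^{-ax}+\eta e^{-cx},\qquad
\sum_iJ\big(\alpha_i^*(y+x)\big)\to e^{-ax},
\]
locally uniformly in $x\in\mathbb R$, together with the first derivatives in $x$.
Define $x_p$, $x_p^*$ and $z(p)$ by
\[
e^{-ax_p}+\eta e^{-cx_p}=e^{-ax_p^*}=-\log p,\qquad
z(p)=e^{-a(x_p-x_p^*)}=\frac1{1+\eta e^{-(c-a)x_p}} .
\]
By \eqref{eq:parallel}, we have $t-y\to x_p$, $s-y\to x_p^*$, and
\[
\frac{f_\ba(t)}{f_{\ba^*}(s)}\to
\frac{ae^{-ax_p}+c\eta e^{-cx_p}}{ae^{-ax_p^*}}=z(p)+\frac ca\big(1-z(p)\big).
\]
By \eqref{eq:g}, $g'(s)/g'(t)\to z(p)^{1/A}$, while $\psi'(s)/\psi'(t)\to1$. Hence,
locally uniformly in $p\in(0,1)$,
\begin{equation}\label{eq:limit}
R\,\frac{sg'(s)}{tg'(t)}\to h_c\big(z(p)\big),\qquad
R\,\frac{s\psi'(s)}{t\psi'(t)}\to z(p)+\frac ca\big(1-z(p)\big).
\end{equation}
For a given $p$, any value $z\in(0,1)$ can be obtained as $z(p)$. Indeed, define
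$x$ by $e^{-ax}=-z\log p$ and take $\eta=-(1-z)e^{cx}\log p$. Thus any $\kappa$ that
works in (i) is at least $h_c(z)$, and any $\kappa$ that works in (ii) is at least
$z+(c/a)(1-z)$. Let $c\uparrow b$ and take the supremum over $z\in(0,1)$. This
proves (i) and (ii).

For (iii), choose $c<b$ with $\phi(c-a)>1$, and choose $\eta$ so that $z(p_1)=z_c$.
The function $z(p)$ is continuous, increasing and less than $1$. So
$h_c(z(p))>1$ on the compact interval $[p_1,p_2]$. By \eqref{eq:limit}, for large
$y$ the quantile function of $X^*_{n:n}$ has a strictly larger derivative than that
of $X_{n:n}$ throughout this interval. Integration over $[p_1,p_2]$ gives (iii).
\end{proof}

\begin{example}
If all tail indices lie in $[1,3]$, the best constant is $C(1,3)=9/8$. No
interquantile range of the less heterogeneous parallel system can then exceed that
of the more heterogeneous one by more than $12.5\%$, and this figure is approached
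by large systems. For tail indices in $[2,6]$ the best constant is $\sqrt2$.
\end{example}

\section{Discussion and Conclusion}\label{con}

For independent $EG_2$ components with common scale and inner shape, majorization
of the outer shapes orders all $k$-out-of-$n$ systems in dispersion as long as the
tail indices of the less heterogeneous sample differ by at most one. The same holds
for Pareto components, and Theorem \ref{th:phr} gives the exact condition for every
smooth PHR baseline. In the $EG_2$ model the threshold cannot be raised by fixing
$n\ge3$ and $k\ge2$. When $n$ is unrestricted, it also cannot be raised by asking
only for one prescribed interquantile range. For parallel systems, the loss beyond
the threshold is given exactly by $C(A,B)$.

We have not found the best dispersive constant for the intermediate order
statistics. Let $B>A+1$. A weighted geometric mean of the two bounds in Theorem
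\ref{th:density} gives $R\le e^{(t-s)/\phi}(B/A)^{1-1/(B-A)}$. By \eqref{eq:disp},
\eqref{eq:g} and Theorem \ref{th:constant}, the least constant valid for all $k$
and $n$ therefore lies between $C(A,B)$ and $(B/A)^{1-1/(B-A)}$. We do not know
whether it equals $C(A,B)$.

\end{document}
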